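# High-Dimensional Mini-Batch Algorithms on Least Squares: Beyond Quadratic Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mini-batch first-order methods with bounded coefficients on $\ell^2$-regularized least squares with $n$ samples. The data are deterministic with bounded norm, the batch size is arbitrary, and the number of epochs is bounded. Volterra descriptions of these methods cover quadratic statistics of the iterates. We show that every statistic of the trajectory with four bounded derivatives is approximated by its mean under an explicit Gaussian process. Up to a factor $n^\varepsilon$, the error is the largest entry of the full-batch residuals, or $n^{-1/2}$ if that is larger. A bounded Hessian alone does not suffice. We also bound the Wasserstein distance from the standardized statistic to the normal law. The bound is $n^{-1/2+\varepsilon}$ when the residual entries, the mean influences of single samples and the standard deviation have order $n^{-1/2}$. Neither exponent $1/2$ can be improved.

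## 1. Main

Empirical risk minimization leads to finite sums $f=\sum_{i=1}^n f_i$, which are usually minimized by sampling a few terms at each step. When $n$ is large, the resulting learning curves are nearly deterministic.

For least squares, the limiting curve solves a Volterra equation. This was shown for small-batch SGD in [21, 22], and for momentum with proportional batches in [18]. The closest work to ours is [1]. It treats every gradient-based method, with a fixed batch fraction and a fixed number of steps, on data satisfying resolvent conditions. Its main theorem approximates a *quadratic* statistic within $n^{-c}$, for some $c>0$. The restriction to quadratics excludes, for example, a logistic test loss and the empirical distribution of the weights.

Dynamical mean-field theory gives limits for coordinate-separable statistics, and it allows non-quadratic training losses, which we do not. However, it requires random data: Gaussian in [15], and with independent entries in [13]. Fluctuation results in growing dimension include [5] and [2], which concern one-pass SGD with a smooth covariance and linear functionals of one-pass SGD, respectively.

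We remove the restriction to quadratics for deterministic data, and we give a quantitative normal approximation for the fluctuations of smooth statistics.

The proofs use Lindeberg's replacement method [8] and Stein's method in the form of a second-order Poincaré inequality [9, 12, 20]. Bounding the variation of a gradient norm by a Hessian norm is a device from higher-order concentration; see [23]. Second-moment recursions for SGD are well known; see [6].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a matrix or tensor. The entrywise product is $\circ$, and $d_W$ is the Wasserstein-1 distance. Constants in $\lesssim$ depend only on the constants in the assumptions and on moment exponents. For deterministic $\gamma$, we write $Z\prec\gamma$ if
$$\|Z\|_{L^p}\le C_{p,\varepsilon}\,n^\varepsilon\gamma\qquad\text{for all }p<\infty,\ \varepsilon>0 .$$
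This relation is preserved by products and by maxima of polynomially many terms. It implies $|Z|\le n^\varepsilon\gamma$ with overwhelming probability (w.o.p.), meaning with probability $1-O(n^{-c})$ for every $c$.

### 1.1. Formal Setup and Assumptions

Let $A\in\mathbb R^{n\times d}$ have rows $a_i$, and let $\delta\ge0$. Put
$$f_i(x)=\tfrac12(a_ix-b_i)^2+\tfrac{\delta}{2n}\|x\|^2,\qquad f=\sum_if_i,\qquad \mathcal L(x)=\tfrac12\|Ax-b\|^2 .$$
The batches $B_1,\dots,B_T$ are independent uniform subsets of $[n]$ of size $\beta$. We take $1\le\beta<n$, since $\beta=n$ involves no randomness. Write $\zeta=\beta/n$ and $\kappa=\zeta(1-\zeta)$. As in [1], up to a shift of indices, a mini-batch gradient-based method and its full-batch counterpart are
$$x_t=x_0+\sum_{k=1}^tc_{t,k}\sum_{i\in B_k}\nabla f_i(x_{k-1}),\qquad y_t=x_0+\zeta\sum_{k=1}^tc_{t,k}\nabla f(y_{k-1}).$$

**Assumption 1.** The quantities $\|A\|$, $\|b\|$, $\|x_0\|$, $\delta$, $|c_{t,k}|$ and $\zeta T$ are at most a constant $C_0$.

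This covers the regime of [1], and also $\beta=1$ with $T$ of order $n$. No relation between $n$ and $d$ is imposed.

**The Gaussian process.** Let $H=A^\top A+\delta I$. Set $N_{t,k}=0$ for $k>t$, and otherwise
$$N_{t,k}=c_{t,k}I+\zeta\sum_{j=k+1}^tc_{t,j}HN_{j-1,k}.$$
Define
$$G_{kl}=AN_{k-1,l}A^\top,\qquad v_k=Ay_{k-1}-b,\qquad \eta=\max\Big\{n^{-1/2},\ \max_{k\le T}\|v_k\|_\infty\Big\}.$$
Let $m_k\in\mathbb R^n$ solve the Volterra system
$$m_k=v_k\circ v_k+\kappa\sum_{l<k}(G_{kl}\circ G_{kl})\,m_l. \tag{1}$$
With independent $g_k\sim N(0,\kappa\operatorname{diag}m_k)$, put
$$\hat x_t=y_t+\sum_{k\le t}N_{t,k}A^\top g_k. \tag{2}$$

**Statistics.** Fix weights $\rho_t\ge0$ with $\sum_t\rho_t\le C_0$. Let $X=(\sqrt{\rho_t}\,x_t)_{t\le T}$, and define $Y$ and $\hat X$ likewise from $y_t$ and $\hat x_t$. Thus $X$ can be one iterate, several iterates, or the whole trajectory.

**Definition 1.** A *statistic* is $F=\mathcal R(X)$, where $\mathcal R\in C^4$ satisfies $\|\nabla\mathcal R(Y)\|\le C_0$ and $\sup\|\nabla^2\mathcal R\|\le C_0$. It is *smooth* if also $\sup\|\nabla^3\mathcal R\|\le C_0$ and $\sup\|\nabla^4\mathcal R\|\le C_0$.

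### 1.2. Main Theorem and Applications

Suppose that $ra_i^\top$ is added to the batch gradient at step $k$. Let $\vartheta$ be the largest value, over $k$ and $i$, of $|\frac{d}{dr}\mathbb EF|$ at $r=0$. We call $\vartheta$ the *mean influence*.

**Theorem 2 (Informal).** *Under Assumption 1, every smooth statistic satisfies*
$$\mathcal R(X)-\mathbb E\mathcal R(\hat X)\prec\eta .$$
*If its variance $\sigma^2$ is positive, then*
$$d_W\Big(\frac{F-\mathbb EF}{\sigma},\,N(0,1)\Big)\prec\frac{\eta^3(\eta+\vartheta)}{\sigma^3}.$$

The formal version is Theorem 6. It also covers rougher statistics, and it gives a better bound for quadratic ones.

**Interpretation of Main Theorem.** The sampling noise is not Gaussian, and its conditional variance in a given sample need not concentrate. A quadratic statistic has a constant Hessian, so its mean depends only on second moments. For other statistics, the Hessian is correlated with the noise. We show that the Hessian concentrates along each sample direction, which allows the replacement (2).

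The results have three limits. The number of epochs is bounded. The bounds are informative only when $\eta$ is small. The normal approximation uses the exact mean and variance of $F$, and we give no closed form for $\sigma$.

#### 1.2.1. Training loss and quadratic statistics

Put $\mathcal K(t,k;S)=\frac1n\operatorname{tr}(N_{t,k}SN_{t,k}A^\top A)$. The curves of [1] are
$$\Psi(t)=\mathcal L(y_t)+\kappa\sum_{k\le t}\mathcal K(t,k;A^\top A)\Psi(k-1),\qquad
\Omega(t)=\mathcal R(y_t)+\kappa\sum_{k\le t}\mathcal K(t,k;\nabla^2\mathcal R)\Psi(k-1).$$
Assumptions 2 and 3 in Section 2.2 are the resolvent conditions of [1], with an exponent $\alpha_0\in[0,1/2)$.

**Theorem 3.** *Under Assumptions 1 and 2, we have $\eta\lesssim n^{\alpha_0-1/2}$ and, for each $t\le T$,*
$$d_W\Big(\sqrt n\,\big(\mathcal L(x_t)-\mathbb E\mathcal L(x_t)\big),\ N\big(0,n\operatorname{Var}\mathcal L(x_t)\big)\Big)\prec n^{2\alpha_0-1/2}.$$
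*If $\mathcal R$ satisfies Assumption 3, then*
$$\max_{t\le T}\big(|\mathcal L(x_t)-\Psi(t)|+|\mathcal R(x_t)-\Omega(t)|\big)\prec n^{\alpha_0-1/2}.$$

The last bound recovers the main theorem of [1], with an explicit exponent and for all batch sizes. By Theorem 2, the same accuracy holds around $\mathbb E\mathcal R(\hat X)$ for every smooth statistic, without Assumption 3.

#### 1.2.2. Test risk with a general loss, and the distribution of weights

A population risk $\mathcal R(x)=\mathbb E\,\ell(\langle a,x\rangle,b)$ is smooth if $\ell$ has four bounded derivatives in its first argument and $\mathbb E\langle a,u\rangle^4\lesssim1$ for unit vectors $u$. The test distribution need not be Gaussian or related to the training data.

A second class consists of the *ridge averages*
$$\mathcal R(x)=\frac1M\sum_{j=1}^M\ell_j\big(\sqrt M\,(Cx)_j\big),\qquad \|C\|\lesssim1,\quad M\lesssim n, \tag{3}$$
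where the first four derivatives of the $\ell_j$ are continuous and uniformly bounded. These include losses on a held-out sample. With $C=I$ and $d\lesssim n$, they describe the empirical distribution of the weights. Their third derivative can have norm of order $\sqrt n$.

For rotation-invariant data, the scalar curve $\Psi$ determines the limits in both classes.

**Theorem 4.** *Let Assumption 1 hold with $(A,b)=(OA_0,Ob_0)$, where $O$ is Haar distributed on $SO(n)$. Let $F=\mathcal R(x_t)$, where $\mathcal R$ does not depend on $O$ and is smooth or of the form (3). Put*
$$\Sigma_t=\frac{2\kappa}{n}\sum_{k\le t}\Psi(k-1)\,N_{t,k}A^\top AN_{t,k}.$$
*For every $\varepsilon>0$, the following hold conditionally on $O$, w.o.p. over $O$.*

1. *With $Z\sim N(0,\Sigma_t)$, we have $|F-\mathbb E\mathcal R(y_t+Z)|\le n^{-1/2+\varepsilon}$ w.o.p.*
2. *If $\mathcal R$ is smooth, then $d_W\big(\sqrt n(F-\mathbb EF),N(0,n\sigma^2)\big)\le n^{-1/6+\varepsilon}$. The bound improves to $n^{-1/2+\varepsilon}$ if $\sigma\gtrsim n^{-1/2}$ or if $\mathcal R$ is quadratic.*

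This applies when $[A\,|\,b]$ has i.i.d. centered Gaussian rows with any covariance, on the event that Assumption 1 holds. Indeed, an independent rotation leaves that law unchanged.

#### 1.2.3. Sharpness

**Proposition 5.** *For every $\beta\le n/2$, there are examples satisfying Assumptions 1 and 2 with each of the following properties.*

1. *The training loss has $\eta,\vartheta\lesssim n^{-1/2}$, $\sigma\gtrsim n^{-1/2}$ and $d_W(F-\mathbb EF,N(0,\sigma^2))\gtrsim1/n$.*
2. *A statistic that is not smooth has $\eta=n^{-1/2}$ and $F-\mathbb E\mathcal R(\hat X)\gtrsim1$ surely.*
3. *A linear statistic has $\eta=n^{-1/2}$, and $\sqrt nF$ is Bernoulli with variance of order one.*
4. *With $\alpha_0=1/4$, the variable $2\sqrt n\,\mathcal L(x_t)$ is Bernoulli with variance of order one.*

Thus both rates in Theorem 2 are optimal up to $n^\varepsilon$ at the scale $n^{-1/2}$. A bounded Hessian is not enough, and $\vartheta$ cannot be dropped. Finally, $\alpha_0<1/4$ is the exact range in which Assumption 2 forces Gaussian behavior of the loss at scale $n^{-1/2}$.

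## 2. Appendix

### 2.1. Deferred Definitions

**Noise and response.** Let $s_k$ be the indicator vector of $B_k$. Put
$$\mathring s_k=s_k-\zeta\mathbf 1,\qquad D_k=\operatorname{diag}\mathring s_k,\qquad w_k=Ax_{k-1}-b,\qquad \xi_k=D_kw_k.$$
The batch gradient equals $\zeta\nabla f(x_{k-1})+A^\top\xi_k$. Hence $x_t=y_t+\sum_kN_{t,k}A^\top\xi_k$.

We stack vectors over $k$ and index their entries by *sites* $a=(k,i)$. Let $D$ be block diagonal with blocks $D_k$, and let $G=(G_{kl})$, which is strictly block lower triangular. Let $U=[U_1,\dots,U_T]$, where $U_k=(\sqrt{\rho_t}N_{t,k}A^\top)_t$. Then
$$w=v+GDw,\qquad X=Y+U\xi,\qquad \hat X=Y+Ug.$$
Gronwall's inequality and Assumption 1 give $\|G_{kl}\|,\|U_k\|,\|v_k\|\lesssim1$. Also $T\lesssim n$. Define
$$J=(I-GD)^{-1}G,\qquad V=U(I+DJ),\qquad q=V^\top\nabla\mathcal R(X),\qquad \vartheta=\|\mathbb Eq\|_\infty .$$
The vector $Ve_a$ is the response of $X$ to a perturbation of $\xi_a$, so this definition of $\vartheta$ agrees with Section 1.2. In blocks,
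$$J_{kl}=G_{kl}+\sum_{l<j<k}G_{kj}D_jJ_{jl},\qquad V_l=U_l+\sum_{j>l}U_jD_jJ_{jl}. \tag{4}$$
Thus $J_{kl}$ depends only on batches strictly between $l$ and $k$, and $V_l$ only on batches after $l$. Moreover $\mathbb EJ=G$. We weight sites by $\lambda_a=s_a+\zeta$ and put $\Lambda=\operatorname{diag}(\sqrt{\lambda_a})$.

**Roughness.** The *roughness* $K$ of a statistic is the supremum of the norms of the gradients and Hessians of the functions
$$\psi^k_{ij}(\cdot)=\nabla^2\mathcal R(\cdot)[U_ke_i,U_ke_j].$$
Smooth statistics have $K\lesssim1$.

**Swaps.** A *swap* $\tau$ exchanges two sites $(k,i),(k,j)$ in the same block. We identify it with this pair of sites. For functions of $s=(s_1,\dots,s_T)$, define
$$\nabla_\tau F(s)=F(\tau s)-F(s),\qquad L=\frac1n\sum_\tau\nabla_\tau,\qquad \Gamma(F,F')=\frac1{2n}\sum_\tau\nabla_\tau F\,\nabla_\tau F'.$$
Write $\Gamma(F)=\Gamma(F,F)$ and $\mathcal E(F)=\mathbb E\Gamma(F)$. The versions restricted to block $k$ are $L_k$ and $\Gamma_k$. We have $\mathbb E\Gamma_k(F,F')=-\mathbb E[FL_kF']$ and $L_k\mathring s_k=-\mathring s_k$.

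A swap is *active* if $\tau s\ne s$. Let $\mathcal H(s)$ be the matrix indexed by active swaps, with entry $\nabla_\tau\nabla_\omega F$ if $\tau,\omega$ are disjoint and $0$ otherwise. Put
$$\Xi=\max_\tau|\nabla_\tau F|+\|\mathcal H\|/n .$$

### 2.2. Deferred Assumptions

These assumptions appear only in Theorem 3 and Proposition 5. Let $\mathcal C$ be the contour at distance $1/2$ from $[0,1+\|A\|^2]$, and let $\eta_0=n^{\alpha_0-1/2}$. We say that an $n\times n$ matrix $Q$ has *flat diagonal* if $\max_i|Q_{ii}-\frac1n\operatorname{tr}Q|\lesssim\eta_0$.

**Assumption 2.** Uniformly in $z\in\mathcal C$, the matrix $R_z=(AA^\top-z)^{-1}$ has flat diagonal, and $\|R_zb\|_\infty+\|R_zAx_0\|_\infty\lesssim\eta_0$.

**Assumption 3.** The function $\mathcal R:\mathbb R^d\to\mathbb R$ is quadratic with Hessian $S$, and $\|S\|+\|\nabla\mathcal R(0)\|\lesssim1$. Uniformly in $z,z'\in\mathcal C$, the matrix $A(A^\top A-z)^{-1}S(A^\top A-z')^{-1}A^\top$ has flat diagonal.

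The off-diagonal resolvent condition of [1] is not needed.

### 2.3. Main Theorem and Proof

**Theorem 6 (Formal).** *Let Assumption 1 hold, and let $F=\mathcal R(X)$ be a statistic with roughness $K$ and variance $\sigma^2$.*

1. *We have $\sigma\prec\eta$ and $F-\mathbb E\mathcal R(\hat X)\prec(1+K)\eta$.*
2. *If $F$ is smooth, then*
$$d_W\big(F-\mathbb EF,N(0,\sigma^2)\big)\prec\min\big\{\sigma,\ \eta^3(\eta+\vartheta)/\sigma^2\big\}\le\eta(\eta+\vartheta)^{1/3}.$$
3. *If $\mathcal R$ is quadratic, then $d_W\big(F-\mathbb EF,N(0,\sigma^2)\big)\prec\eta(\eta+\vartheta)$.*

The proof rests on five propositions, all under Assumption 1.

**Proposition 2.1 (Concentration).** *Let $X'=Y'+\sum_kU_k'\xi_k$, with $Y'$ and $U'_k$ deterministic and $\|U_k'\|\lesssim1$. Suppose that $\|\nabla\psi(Y')\|+\sup\|\nabla^2\psi\|\lesssim1$. Then $\Gamma(\psi(X'))\prec\eta^2$ and $\psi(X')-\mathbb E\psi(X')\prec\eta$.*

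**Proposition 2.2 (The mean).** *Every statistic satisfies $\mathbb E\mathcal R(X)-\mathbb E\mathcal R(\hat X)\prec(1+K)\eta$.*

**Proposition 2.3 (Normal approximation).** *Every function $F$ of the batches with variance $\sigma^2>0$ satisfies*
$$d_W\big(F-\mathbb EF,N(0,\sigma^2)\big)\lesssim\frac{\|\Xi\|_{L^2}\,\mathcal E(F)^{1/2}\log n}{\sigma}+\frac{\mathbb E[\Xi\,\Gamma(F)]}{\sigma^2}.$$

**Proposition 2.4 (Differences).** *Every smooth statistic satisfies $\Xi\prec\eta(\eta+\vartheta)$.*

**Proposition 2.5 (Reverse Poincaré inequality).** *Every quadratic statistic satisfies $\mathcal E(F)\lesssim\sigma^2\log n+n^{-2}$.*

**Proof of Theorem 6.** Part 1 follows from Propositions 2.1 and 2.2.

Put $\gamma=\eta(\eta+\vartheta)\ge1/n$. The distance in parts 2 and 3 is at most $2\sigma$. The Poincaré inequality (6) below gives $\sigma^2\le\mathcal E(F)$, so $\mathcal E(F)^{1/2}/\sigma\le\mathcal E(F)/\sigma^2$. Propositions 2.1, 2.3 and 2.4 then bound the distance by $\gamma\eta^2/\sigma^2$ in the sense of $\prec$. This is part 2.

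For part 3 we may assume $\sigma\ge\gamma$, so that $\mathcal E(F)\lesssim\sigma^2\log n$ by Proposition 2.5. Splitting on the event $\{\Xi\le n^\varepsilon\gamma\}$ gives
$$\mathbb E[\Xi\,\Gamma(F)]\le n^\varepsilon\gamma\,\mathcal E(F)+O_\varepsilon(n^{-3}).$$
Now apply Proposition 2.3. ∎

#### 2.3.1. General martingale results

Let $\mathbb E_{k-1}$ denote conditioning on $B_1,\dots,B_{k-1}$. For a random matrix, put $[W]_p=(\mathbb E\operatorname{tr}(W^\top W)^{p/2})^{1/p}$. We use three published facts.

- For $p\ge2$, matrix martingale differences $d_k$ satisfy
$$\Big[\sum d_k\Big]_p^p\lesssim\sum[d_k]_p^p+\Big[\sum\mathbb E_{k-1}d_k^\top d_k\Big]_{p/2}^{p/2}+\Big[\sum\mathbb E_{k-1}d_kd_k^\top\Big]_{p/2}^{p/2}, \tag{5}$$
with a constant independent of the matrix sizes [17]. The scalar case is in [7].
- For $Z_k\ge0$, a filtration $(\mathcal F_k)$ and $p\ge1$, we have $\|\sum\mathbb E[Z_k|\mathcal F_k]\|_{L^p}\lesssim\|\sum Z_k\|_{L^p}$ [7].
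- The operator $-L_k$ has eigenvalues $r(n+1-r)/n$, for $0\le r\le\min(\beta,n-\beta)$. Polynomials of degree at most $r$ in $s_k$ lie in the sum of the eigenspaces of index at most $r$ [11, 14].

By the last fact, $-L$ has spectral gap $1$. Hence
$$\operatorname{Var}F\le\mathcal E(F)=\frac1n\sum_\tau\mathbb E\big(F(s)-F(\tau s)\big)_+^2. \tag{6}$$
Put $\kappa'=\kappa n/(n-1)\le\zeta$. A direct computation gives, for deterministic $Q$,
$$\mathbb E[D_kQD_k]=\kappa'(\operatorname{diag}Q-Q/n). \tag{7}$$

**Lemma 7 (Sampling).** *Let $p\ge2$. Let the vectors $z_k$ and matrices $W_k$ depend only on batches before $k$, and let $C_k$ be deterministic with $\|C_k\|\lesssim1$. Then:*

1. $\mathbb E|\sum_k\langle\mathring s_k,z_k\rangle|^p\lesssim\zeta\sum_k\mathbb E\|z_k\|^p$.
2. $[\sum_kC_kD_kW_k]_p^p\lesssim\zeta\sum_k[W_k]_p^p$.
3. *The vertical stack of the matrices $\Lambda_kW_k$ obeys the bound in part 2.*

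*The same statements hold with time reversed.*

**Proof.** We repeatedly use $(\zeta\sum_k\alpha_k^2)^{p/2}\lesssim\zeta\sum_k|\alpha_k|^p$, which follows from $\zeta T\lesssim1$.

1. By (7), the conditional variance of the $k$th term is at most $\zeta\|z_k\|^2$. Convex moments of a sum sampled without replacement are at most those with replacement [16, Theorem 4]. Hence the scalar case of (5) gives
$$\mathbb E_{k-1}|\langle\mathring s_k,z_k\rangle|^p\lesssim(\zeta\|z_k\|^2)^{p/2}+\zeta\|z_k\|_p^p\lesssim\zeta\|z_k\|^p.$$
Apply (5) to the sum over $k$.

2. Put $d_k=C_kD_kW_k$. By (7),
$$\mathbb E_{k-1}d_k^\top d_k\preceq\zeta\|C_k\|^2W_k^\top W_k,\qquad \mathbb E_{k-1}d_kd_k^\top\preceq\zeta\,C_k\operatorname{diag}(W_kW_k^\top)C_k^\top.$$
Taking the diagonal contracts Schatten norms. So the last two terms of (5) are $\lesssim(\zeta\sum[W_k]_p^2)^{p/2}$. The Araki–Lieb–Thirring inequality [4] gives
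$$\operatorname{tr}(|D_k|W_kW_k^\top|D_k|)^{p/2}\le\operatorname{tr}\big(|D_k|^p(W_kW_k^\top)^{p/2}\big).$$
Since $\mathbb E|D_k|^p\preceq\zeta I$, we get $[d_k]_p^p\lesssim\zeta[W_k]_p^p$.

3. Use $\Lambda_k^2\preceq2D_k^2+3\zeta I$. The stack of the $D_kW_k$ is covered by part 2, with $C_k$ the embedding into block $k$. The remaining term satisfies $[\zeta\sum W_k^\top W_k]_{p/2}\le\zeta\sum[W_k]_p^2$.

Time can be reversed because the batches are i.i.d. ∎

Let $\mathcal G_l=\sigma(B_l,\dots,B_T)$, and let $\mathbb E^{(l)}$ average over $B_l$ alone.

**Lemma 8.**

1. *If $p\ge2$ is a power of two, then $\|F-\mathbb EF\|_{L^p}\lesssim\|\Gamma(F)^{1/2}\|_{L^p}$. The same holds for any set of blocks, conditionally on the others.*
2. *If $\mathbb E^{(l)}r_l=0$ for all $l$ and $\sum_l\Gamma_l(r_l)\prec\gamma^2$, then $\sum_l\mathbb E[r_l|\mathcal G_l]\prec\gamma$.*

**Proof.** For part 1 we follow [3]. Take $\mathbb EF=0$ and apply (6) to $|F|^{p/2}$. Convexity and Hölder's inequality give
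$$\|F\|_{L^p}^2\le\|F\|_{L^{p/2}}^2+\tfrac{p^2}2\|\Gamma(F)^{1/2}\|_{L^p}^2.$$
Iterate down to $p=2$, where (6) applies directly.

For part 2, the variables $d_l=\mathbb E[r_l|\mathcal G_l]$ are reverse martingale differences. By (6) in block $l$,
$$\mathbb E[d_l^2|\mathcal G_{l+1}]\le\mathbb E[\Gamma_l(r_l)|\mathcal G_{l+1}].$$
The sum of the right sides is $\prec\gamma^2$, by the second published fact. Part 1 gives $d_l\prec\gamma$. So (5) bounds $\|\sum d_l\|_{L^p}$ by $C_{p,\varepsilon}n^\varepsilon T^{1/p}\gamma$, and $p$ can be taken arbitrarily large. ∎

**Lemma 9 (A priori bounds).** *We have $\|w\|_\infty\prec\eta$. Uniformly in blocks and sites,*
$$\|w_k\|,\ \|\Lambda w\|,\ \|X-Y\|,\ \|J_{kl}\|,\ \|\Lambda Je_a\|,\ \|\Lambda J^\top e_a\|,\ \|\Lambda J\Lambda\|,\ \|Ve_a\|,\ \|V\Lambda\|\ \prec1 .$$

**Proof.** Lemma 7(2) and Gronwall's inequality give $\mathbb E\|w_k\|^p\lesssim1$. The bounds on $\Lambda w$ and $X-Y$ then follow from parts 3 and 2 of that lemma.

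For a deterministic vector $\alpha$ and a random vector $z$, Minkowski's inequality gives
$$\mathbb E\|\alpha\circ z\|^p\le\|\alpha\|^p\max_j\mathbb E|z_j|^p. \tag{8}$$
We have $w_{k,i}=v_{k,i}+\sum_{l<k}\langle\mathring s_l,(G_{kl}^\top e_i)\circ w_l\rangle$. So Lemma 7(1) yields
$$\max_i\mathbb E|w_{k,i}|^p\lesssim\eta^p+\zeta\sum_{l<k}\max_j\mathbb E|w_{l,j}|^p.$$
Gronwall's inequality gives $\|w\|_\infty\prec\eta$.

Since $[G_{kl}]_p^p+[U_l]_p^p\lesssim n$, the recursions (4) and Lemma 7(2) give $[J_{kl}]_p^p+[V_l]_p^p\lesssim n$. Now apply Lemma 7(3) three times.

- Forward in time, it gives $[\Lambda J_{\cdot l}]_p^p\lesssim n$ for each block column.
- Backward in time, applied to transposes, it gives $[J_{k\cdot}\Lambda]_p^p+[V\Lambda]_p^p\lesssim n$.
- The matrix $J_{k\cdot}\Lambda$ depends only on batches before $k$. A further forward application gives $[\Lambda J\Lambda]_p^p\lesssim n$.

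The operator norms of these matrices are therefore $O(n^{1/p})$ in $L^p$, for every $p$. ∎

#### 2.3.2. Proof of Proposition 2.1

Until the end of Section 2.3, sums over swaps run over active swaps unless stated otherwise. An active swap changes $D$ to $D+\Delta_\tau$, where $\Delta_\tau$ is diagonal with entries $\pm1$ on $\tau$ and $0$ elsewhere.

If $D$ changes to $D+\Delta$, the new residual $w'$ solves $w'=w+J\Delta w'$, and $X$ changes by $V\Delta w'$. Since $J$ is strictly block lower triangular, this yields the exact formulas
$$X(\tau s)=X+u_\tau,\qquad V(\tau s)=V+V\Delta_\tau J,\qquad X(\tau\omega s)=X+u_\tau+u_\omega+u_{\tau\omega}+u_{\omega\tau}, \tag{9}$$
the last for disjoint $\tau,\omega$. Here
$$u_\tau=V\Delta_\tau w,\qquad u_{\tau\omega}=V\Delta_\tau J\Delta_\omega w .$$

A site $a$ belongs to at most $n\lambda_a$ active swaps. Therefore, for $\alpha_a\ge0$, and for vectors $z_\tau$ supported on $\tau$ with $\|z_\tau\|_\infty\le c$,
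$$\sum_\tau\sum_{a\in\tau}\alpha_a\le n\sum_a\lambda_a\alpha_a,\qquad \sum_\tau z_\tau z_\tau^\top\preceq2nc^2\Lambda^2. \tag{10}$$
Together with Lemma 9, this gives
$$\|u_\tau\|\prec\eta,\qquad\sum_\tau\|u_\tau\|^2\prec n,\qquad\sum_\tau\|u_\tau\|^4+\Big\|\sum_\tau u_\tau u_\tau^\top\Big\|\prec n\eta^2, \tag{11}$$
$$\|u_{\tau\omega}\|\prec\eta,\qquad\max_\tau\sum_\omega\big(\|u_{\tau\omega}\|^2+\|u_{\omega\tau}\|^2\big)\prec n\eta^2. \tag{12}$$

These estimates use only $\|U_k\|\lesssim1$, so they apply equally to $X'$. We have $\|\nabla\psi(X')\|\prec1$ and
$$\nabla_\tau\psi(X')=\langle\nabla\psi(X'),u_\tau\rangle+O(\|u_\tau\|^2).$$
Thus (11) gives $\Gamma(\psi(X'))\prec\eta^2$. Lemma 8(1) completes the proof. ∎

#### 2.3.3. Proof of Proposition 2.2

**Second moments.** The row and column sums of $G_{kl}\circ G_{kl}$ are at most $\|G_{kl}\|^2$. Hence (1) gives
$$\|m_k\|_1\lesssim1,\qquad\|m_k\|_\infty\lesssim\eta^2. \tag{13}$$
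By (7), the matrices $W_k=\mathbb Ew_kw_k^\top$ satisfy
$$W_k=v_kv_k^\top+\kappa'\sum_{l<k}G_{kl}(\operatorname{diag}W_l-W_l/n)G_{kl}^\top.$$
Take diagonals and compare with (1). Since $\operatorname{tr}W_l\lesssim1$ and $\kappa'-\kappa\lesssim\zeta/n$, Gronwall's inequality gives
$$\|\mathbb E(w_k\circ w_k)-m_k\|_1\lesssim1/n. \tag{14}$$

**Replacement of one block.** Take $g$ independent of the batches. Fix $k$, and for $\theta\in(0,1)$ put
$$Z_\theta=Y+\sum_{l<k}U_l\xi_l+\sqrt\theta\,U_k\xi_k+\sqrt{1-\theta}\,U_kg_k+\sum_{l>k}U_lg_l .$$
Write $w_i,m_i,\mathring s_i$ for the entries in block $k$, and let $Q_{ij}=\psi_{ij}^k(Z_\theta)$.

Swapping $i\in B_k$ with $j\notin B_k$ changes $Z_\theta$ by $\sqrt\theta\,d_{ij}$, where $d_{ij}=U_k(w_je_j-w_ie_i)$. Since $L_k\xi_k=-\xi_k$,
$$\mathbb E\langle U_k\xi_k,\nabla\mathcal R(Z_\theta)\rangle=\frac1{2n}\mathbb E\sum_{i\in B_k,\,j\notin B_k}\big\langle d_{ij},\nabla\mathcal R(Z_\theta+\sqrt\theta\,d_{ij})-\nabla\mathcal R(Z_\theta)\big\rangle .$$
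By the definition of $K$, each summand equals
$$\sqrt\theta\,\Big(w_i^2Q_{ii}+w_j^2Q_{jj}-2w_iw_jQ_{ij}+O\big(K(|w_i|+|w_j|)^3\big)\Big).$$
We use $\frac12\big((1-\zeta)s_i+\zeta(1-s_i)\big)=\kappa+(\frac12-\zeta)\mathring s_i$, the independence of $w_k$ and $B_k$, and Gaussian integration by parts. With $P=\operatorname{diag}s_k$, the result is
$$\begin{aligned}2\frac{d}{d\theta}\mathbb E\mathcal R(Z_\theta)={}&\kappa\sum_i\mathbb E[(w_i^2-m_i)Q_{ii}]+(\tfrac12-\zeta)\sum_i\mathbb E[\mathring s_iw_i^2Q_{ii}]\\&-\tfrac1n\mathbb E\langle Pw_k,Q(I-P)w_k\rangle+O\big(K\zeta\,\mathbb E\|w_k\|_3^3\big).\end{aligned}$$
We bound the four terms in order.

1. Conditionally on $g$, Proposition 2.1 gives $\max_i|Q_{ii}-\mathbb E[Q_{ii}|g]|\prec K\eta$. So replacing $Q_{ii}$ by $\mathbb E[Q_{ii}|g]$ costs $\prec\zeta K\eta$. The replacement is bounded and independent of $w_k$. By (14), what remains is $O(\zeta/n)$.
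2. We have $\mathbb E^{(k)}[\mathring s_iQ_{ii}]=\mathbb E^{(k)}\Gamma_k(\mathring s_i,Q_{ii})$. Only the $n-1$ swaps containing $i$ contribute. Each is active with probability at most $2\zeta$ and changes $Q_{ii}$ by $O(K\|w_k\|_\infty)$. So this term is $\prec\zeta K\eta$.
3. Since $\mathbb E\|Pw_k\|^2\lesssim\zeta$, this term is $O(\sqrt\zeta/n)$. This is $O(\zeta\eta)$, because $\zeta\ge1/n$.
4. Since $\|w_k\|_3^3\le\|w_k\|_\infty\|w_k\|^2$, this term is $\prec\zeta K\eta$.

Integrate over $\theta$ and sum over $k$. The sum telescopes to $\mathbb E\mathcal R(X)-\mathbb E\mathcal R(\hat X)$, and $\zeta T\lesssim1$. ∎

#### 2.3.4. Proof of Proposition 2.3

Assume $\mathbb EF=0$, and write $\mathcal E=\mathcal E(F)$.

**Step 1: the gradient norm concentrates.** Let $\Phi=\Gamma(F)^{1/2}$, and fix $s$ with $\Phi(s)>0$. For active $\omega$, put
$$\delta_\omega=\frac1{2n}\sum_{\tau:\,\tau\cap\omega\neq\emptyset}(\nabla_\tau F)^2 .$$
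An active swap meets at most $n$ active swaps. Hence $\delta_\omega\le\frac12\max_\tau|\nabla_\tau F|^2$ and $\sum_\omega\delta_\omega\le n\Phi^2$.

Write $\nabla F=(\nabla_\tau F)_\tau$. By Cauchy–Schwarz,
$$\Phi(s)\Phi(\omega s)\ge\frac1{2n}\sum_{\tau:\,\tau\cap\omega=\emptyset}\nabla_\tau F(s)\,\nabla_\tau F(\omega s)=\Phi(s)^2-\delta_\omega+\frac{(\mathcal H\nabla F)_\omega}{2n}.$$
Since $\|\nabla F\|^2=2n\Phi^2$, it follows that
$$\frac1n\sum_\omega\big(\Phi(s)-\Phi(\omega s)\big)_+^2\le\frac2{n\Phi^2}\Big(\sum_\omega\delta_\omega^2+\frac{\|\mathcal H\nabla F\|^2}{4n^2}\Big)\le\Xi^2.$$
The left side vanishes if $\Phi(s)=0$. So (6) gives $\operatorname{Var}\Phi\le\mathbb E\Xi^2$, and therefore
$$\mathbb E|\Gamma(F)-\mathcal E|\le3\|\Xi\|_{L^2}\,\mathcal E^{1/2}. \tag{15}$$

Let $\pi\in S_n^T$ permute the sites within each block, and put $F^\pi(s)=F(\pi s)$. Conjugation by $\pi$ permutes the swaps and preserves disjointness. So the quantity $\Xi$ for $F^\pi$ is $\Xi(\pi s)$, which has the law of $\Xi$. Apply (15) to $F\pm F^\pi$ and polarize:
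$$\mathbb E\big|\Gamma(F^\pi,F)-\mathbb E\Gamma(F^\pi,F)\big|\le6\|\Xi\|_{L^2}\,\mathcal E^{1/2}. \tag{16}$$

**Step 2: the Poisson equation.** Let $u=\int_0^\infty e^{rL}F\,dr$. Then $-Lu=F$ and $\mathbb E\Gamma(u,F)=\sigma^2$.

The function $e^{rL}F$ is an average of functions $F^\pi$, so it satisfies (16) in place of $F^\pi$. The spectral gap also gives $\mathbb E|\Gamma(e^{rL}F,F)|\le e^{-r}\mathcal E$. Split the integral at $r=\log n$, and use $\mathcal E\le\beta T\|\Xi\|_{L^2}^2\lesssim n\|\Xi\|_{L^2}^2$. We obtain
$$\mathbb E|\Gamma(u,F)-\sigma^2|\lesssim\|\Xi\|_{L^2}\,\mathcal E^{1/2}\log n. \tag{17}$$

The sum of all transpositions is central in the group algebra, so $L$ commutes with every $\nabla_\tau$. The operator $e^{rL}-\mathbb E$ has norm at most $e^{-r}$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin, its norm on $L^3$ is at most $2^{1/3}e^{-2r/3}$. Since $\mathbb E\nabla_\tau F=0$, every swap satisfies
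$$\|\nabla_\tau u\|_{L^3}\le2\|\nabla_\tau F\|_{L^3}. \tag{18}$$

**Step 3: Stein's equation.** For a 1-Lipschitz $h$ and $Z\sim N(0,\sigma^2)$, the equation $\sigma^2\chi'(x)-x\chi(x)=h(x)-\mathbb Eh(Z)$ has a solution with $|\chi'|\le1/\sigma$ and $|\chi''|\le2/\sigma^2$ [10, Lemma 2.4].

We have $\mathbb E[F\chi(F)]=\mathbb E\Gamma(u,\chi(F))$. Taylor's formula gives, with the sum over all swaps,
$$|\mathbb Eh(F)-\mathbb Eh(Z)|\le\frac{\mathbb E|\Gamma(u,F)-\sigma^2|}{\sigma}+\frac1{2n\sigma^2}\sum_\tau\mathbb E\big[|\nabla_\tau u|(\nabla_\tau F)^2\big].$$
The first term is bounded by (17). By Hölder's inequality and (18), the second is at most $2\mathbb E[\Xi\,\Gamma(F)]/\sigma^2$. ∎

#### 2.3.5. Proof of Proposition 2.4

Write $S=\nabla^2\mathcal R(X)$. We first control the random influences $q$, which depend on all batches.

**Lemma 10.** *For a smooth statistic, $\|q\|_\infty\prec\eta+\vartheta$.*

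**Proof.** Put $\bar q_l=\mathbb E[q_l|\mathcal G_{l+1}]$. If $a$ is a site in block $l$, swaps in blocks up to $l$ leave $Ve_a$ unchanged. For these swaps,
$$\nabla_\tau q_a=S[u_\tau,Ve_a]+O(\|u_\tau\|^2\|Ve_a\|).$$
So (11) and the conditional form of Lemma 8(1) give
$$\|q-\bar q\|_\infty\prec\eta. \tag{19}$$

Now fix $a=(k,i)$ and put $\varphi=Je_a$. Its block $\varphi_l$ depends only on batches before $l$, and it vanishes for $l\le k$. Define
$$r_l=q_a-\mathbb E^{(l)}q_a-\langle\mathring s_l,\varphi_l\circ\bar q_l\rangle .$$
Neither $\varphi_l$ nor $\bar q_l$ depends on $B_l$, so $\mathbb E^{(l)}r_l=0$. For a swap in block $l$, (9) gives
$$\nabla_\tau r_l=\big\langle\nabla\mathcal R(X+u_\tau)-\nabla\mathcal R(X),\ Ve_a+V\Delta_\tau\varphi\big\rangle+\langle q-\bar q,\Delta_\tau\varphi\rangle .$$
By Lemma 9 and (19), there is a single variable $Z\prec1$ such that
$$|\nabla_\tau r_l|\le|S[u_\tau,Ve_a]|+Z\big(\|u_\tau\|^2+\eta\|\Delta_\tau\varphi\|\big).$$
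By (10), $\sum_\tau\|\Delta_\tau\varphi\|^2\le n\|\Lambda Je_a\|^2\prec n$. Together with (11), this gives $\sum_l\Gamma_l(r_l)\prec\eta^2$.

We have $q_a-\mathbb Eq_a=\sum_l\mathbb E[q_a-\mathbb E^{(l)}q_a|\mathcal G_l]$ and $\mathbb E[\varphi_l|\mathcal G_l]=G_{lk}e_i$. Lemma 8(2) therefore yields
$$q_a-\mathbb Eq_a-\sum_{l>k}\big\langle\mathring s_l,(G_{lk}e_i)\circ\bar q_l\big\rangle\prec\eta .$$
The coefficients $G_{lk}e_i$ are deterministic. Apply Lemma 7(1) in reversed time, then (8) and Jensen's inequality:
$$\max_i\mathbb E|q_{k,i}|^p\le C_{p,\varepsilon}(\vartheta+n^\varepsilon\eta)^p+C_p\,\zeta\sum_{l>k}\max_j\mathbb E|q_{l,j}|^p.$$
Gronwall's inequality finishes the proof. ∎

**Proof of Proposition 2.4.** Put $\gamma=\eta(\eta+\vartheta)$. First,
$$\nabla_\tau F=\langle q,\Delta_\tau w\rangle+O(\|u_\tau\|^2)\prec\gamma.$$

For all pairs of active swaps, disjoint or not, put $\tilde u=u_{\tau\omega}+u_{\omega\tau}$ and
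$$\mathcal H'_{\tau\omega}=\mathcal R(X+u_\tau+u_\omega+\tilde u)-\mathcal R(X+u_\tau)-\mathcal R(X+u_\omega)+\mathcal R(X).$$
By (9), this equals $\mathcal H_{\tau\omega}$ on disjoint pairs. Add and subtract $\mathcal R(X+u_\tau+u_\omega)$ and apply Taylor's formula. Then $\mathcal H'$ is the sum of the four matrices below, their transposes, and a remainder. We show that each has norm $\prec n\gamma$.

1. *The matrix $\frac12S[u_\tau,u_\omega]$.* Its norm is at most $\|S\|\,\|\sum_\tau u_\tau u_\tau^\top\|\prec n\eta^2$.

2. *The matrix $\frac12\nabla^3\mathcal R(X)[u_\tau,u_\tau,u_\omega]$.* Its norm is $\lesssim(\sum_\tau\|u_\tau\|^4)^{1/2}\|\sum_\omega u_\omega u_\omega^\top\|^{1/2}\prec n\eta^2$.

3. *The matrix $\langle\nabla\mathcal R(X)+Su_\tau,u_{\tau\omega}\rangle$.* Its entries equal $\langle z_\tau,J\Delta_\omega w\rangle$, where $z_\tau=\Delta_\tau(q+V^\top Su_\tau)$. By Lemma 10, $\|z_\tau\|_\infty\prec\eta+\vartheta$. The second inequality in (10) bounds the norm by
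$$2n\max_\tau\|z_\tau\|_\infty\,\|w\|_\infty\,\|\Lambda J\Lambda\|\prec n\gamma.$$

4. *The matrix $S[u_\omega,u_{\tau\omega}]$.* With $Q=V^\top SV$, its entries have absolute value
$$\lesssim\|w\|_\infty^2\sum_{a\in\omega,\,a'\in\tau}(Q_{aa'}^2+J_{a'a}^2).$$
We have $\|\Lambda Qe_a\|\le\|V\Lambda\|\,\|S\|\,\|Ve_a\|\prec1$. By (10) and Lemma 9, all absolute row and column sums are $\prec n\eta^2$. Schur's test applies.

The remainder has entries
$$O\Big(\|\tilde u\|^2+(\|u_\tau\|^2+\|u_\omega\|^2)\|\tilde u\|+\max_{\tau'}\|u_{\tau'}\|^2\,\|u_\tau\|\,\|u_\omega\|\Big).$$
By (11) and (12), the first part has row and column sums $\prec n\eta^2$. The other two parts have Frobenius norm $\prec n\eta^2$. Thus $\|\mathcal H'\|\prec n\gamma$.

The same expansion shows that every entry of $\mathcal H'$ is $\prec\gamma$. Each row and column of $\mathcal H'-\mathcal H$ has at most $n$ nonzero entries. Hence $\|\mathcal H\|\prec n\gamma$. ∎

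#### 2.3.6. Proof of Proposition 2.5

Expand $w=\sum_{r\ge0}w^{(r)}$, where $w^{(r)}=(GD)^rv$. Lemma 7(2) gives
$$\mathbb E\|w_k^{(r)}\|^4\le C\zeta\sum_{l<k}\mathbb E\|w_l^{(r-1)}\|^4,\qquad\text{so}\qquad \mathbb E\|w^{(r)}_k\|^4\lesssim\frac{(C\zeta T)^r}{r!}.$$
Truncate at $r_0=\lceil\log n\rceil$, and put $F_0=\mathcal R\big(Y+UD\sum_{r\le r_0}w^{(r)}\big)$. The factorial decay shows that $\|F-F_0\|_{L^2}$ is smaller than every power of $n$.

The function $F_0$ is a polynomial of degree at most $2r_0+2$. Eigenvalues add over blocks, so $\mathcal E(F_0)\le(2r_0+2)\operatorname{Var}F_0$. Finally, $\|L\|\le2\beta T\lesssim n$, so $\mathcal E(F-F_0)\lesssim n\|F-F_0\|_{L^2}^2$. Combining these bounds proves the claim. ∎

### 2.4. Proofs of the Applications

#### 2.4.1. Proof of Theorem 3

By Gronwall's inequality, the polynomials that express $N_{t,k}$ and $y_t$ in terms of $A^\top A$, $x_0$ and $A^\top b$ are $O(1)$ on $\mathcal C$. Cauchy's formula and Assumption 2 then give three facts, for block indices up to $T+1$:

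- $\|v_k\|_\infty\lesssim\eta_0$;
- $\|G_{lk}v_l\|_\infty\lesssim\eta_0$;
- the symmetric matrices $G_{lk}^2$ have flat diagonal.

In particular, $\eta\lesssim\eta_0$. Likewise, under Assumption 3, $AN_{t,k}SN_{t,k}A^\top$ has flat diagonal.

**The deterministic curves.** Sum the coordinates of (1) and use (13):
$$\|m_k\|_1=2\mathcal L(y_{k-1})+\kappa\sum_{l<k}\tfrac1n\operatorname{tr}(G_{kl}^2)\,\|m_l\|_1+O(\eta_0).$$
Gronwall's inequality gives
$$\|m_k\|_1=2\Psi(k-1)+O(\eta_0). \tag{20}$$
Consequently,
$$\mathbb E\mathcal R(\hat x_t)=\mathcal R(y_t)+\frac\kappa2\sum_{k,i}m_{k,i}\,(AN_{t,k}SN_{t,k}A^\top)_{ii}=\Omega(t)+O(\eta_0).$$
In the same way, $\mathbb E\mathcal L(\hat x_t)=\Psi(t)+O(\eta_0)$. Theorem 6(1) proves the last claim of Theorem 3.

**The mean influence of the loss.** By Theorem 6(3), it remains to show that $\vartheta\lesssim\eta_0$ for $F=\mathcal L(x_t)$. Put $h=U^\top\nabla\mathcal L(y_t)$ and $Q^0=U^\top A^\top AU$. Then $h_k=G_{t+1,k}v_{t+1}$ and $Q^0_{kk}=G_{t+1,k}^2$.

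Define $Q$ and a block diagonal matrix $\Theta$, backward in $k$, by
$$Q=Q^0+G^\top\Theta G,\qquad\Theta_k=\kappa'(\operatorname{diag}Q_{kk}-Q_{kk}/n).$$
For $\varphi=Je_a$ we have $G(e_a+D\varphi)=\varphi$. Hence
$$q_a=\langle h+Q^0\xi,\ e_a+D\varphi\rangle=\langle h+Q\xi,\ e_a+D\varphi\rangle-\langle\Theta(w-v),\varphi\rangle .$$
Orthogonality of martingale differences and (7) give $\mathbb E\langle Q\xi,D\varphi\rangle=\mathbb E\langle\Theta w,\varphi\rangle$. Therefore
$$\mathbb Eq=h+G^\top\Theta v.$$

Let $\theta_k=\frac1n\operatorname{tr}Q_{kk}$ and $\epsilon_k=\max_i|(Q_{kk})_{ii}-\theta_k|$. Gronwall's inequality gives $\|Q_{kk}\|\lesssim1$, so $\|\Theta_k-\kappa\theta_kI\|\lesssim\zeta(\epsilon_k+1/n)$. Since $G_{lk}^2$ has flat diagonal,
$$\epsilon_k\lesssim\eta_0+\zeta\sum_{l>k}\epsilon_l,$$
and thus $\epsilon_k\lesssim\eta_0$. It follows that $\mathbb Eq_k=h_k+\kappa\sum_{l>k}\theta_lG_{lk}v_l$, up to a vector of norm $O(\eta_0)$. Hence $\vartheta\lesssim\eta_0$. ∎

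#### 2.4.2. Proof of Theorem 4

If $\phi$ is 1-Lipschitz on $SO(n)$ for the Frobenius norm, then [19, Theorem 5.17]
$$\Pr\big(|\phi(O)-\mathbb E\phi(O)|>r\big)\le2e^{-cnr^2}. \tag{21}$$
The objects $y_t$, $N_{t,k}$, $\Psi$ and $\Sigma_t$ do not depend on $O$. The remaining ones have the form $v_k=Ov_k^0$, $U_k=U_k^0O^\top$ and $G_{kl}=OG_{kl}^0O^\top$.

Fix a small $\varepsilon'>0$ and put $\eta_0=n^{\varepsilon'-1/2}$. By (21) and a union bound, w.o.p. we have $\eta\le\eta_0$ and all $G_{kl}^2$ have flat diagonal. Hence (20) holds.

**Roughness of ridge averages.** For (3), differentiation gives $\|\nabla\mathcal R\|+\|\nabla^2\mathcal R\|\lesssim1$, $\|\nabla^3\mathcal R\|\lesssim\sqrt n$, and
$$K\lesssim\mu+\mu^2,\qquad\text{where}\quad\mu=\sqrt M\max_{k,i}\|CU_ke_i\|_\infty.$$
By (21), $\mu\lesssim n^{\varepsilon'}$ w.o.p.

**Reduction to $\Psi$.** Let $z_k(x)\in\mathbb R^n$ be the diagonal of $U_k^\top\nabla^2\mathcal R(x)U_k$, with its average entry subtracted. For fixed $x$, the norm $\|z_k(x)\|$ is $O(1)$-Lipschitz in $O$. Its mean is $O(1)$, because each entry is centered with variance $O(1/n)$.

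Consider the ball of radius $n$ about $y_t$ in $y_t+\operatorname{range}(A_0^\top)$. It has a $1/n$-net with at most $(3n^2)^n$ points. The map $z_k$ is $O(n)$-Lipschitz in $x$. So (21) gives, w.o.p., $\|z_k(x)\|\lesssim\sqrt{\log n}$ for all $k$ and all $x$ in this ball.

The vector $y_t+Z$ has the law of (2) with $m_k$ replaced by $\frac2n\Psi(k-1)\mathbf 1$. Let $Z_\theta$ be the Gaussian vector with mean $y_t$ whose covariance interpolates linearly between the two covariances. Gaussian integration by parts and (20) give
$$|\mathbb E\mathcal R(\hat x_t)-\mathbb E\mathcal R(y_t+Z)|\lesssim\eta_0+\zeta\sum_k\sup_\theta\mathbb E|\langle m_k,z_k(Z_\theta)\rangle|.$$
By (13), $\|m_k\|\lesssim\eta$. The inner product is always $O(1)$, and $Z_\theta$ leaves the ball with probability $O(n^{-2})$. So the right side is $O(\eta_0\sqrt{\log n})$. Theorem 6(1) proves part 1.

**The mean influence.** Let $\mathcal R$ be smooth, and run the algorithm with the same batches for two rotations $O,O'$. Subtract the recursions for $w_k$, and subtract the recursions (4) applied to $e_i$. Lemma 7(2) and Gronwall's inequality show that $w_k$, $J_{kl}e_i$, $X$ and $Ve_a$ each change by $O(\|O-O'\|)$ in $L^2$. The same lemma bounds $\|Ve_a\|$ and $\|\nabla\mathcal R(X)\|$ by $O(1)$ in $L^2$. Hence the batch expectation $\mathbb Eq_a$ is an $O(1)$-Lipschitz function of $O$.

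Change the signs of row $i$ and of one other row of $O$. This preserves Haar measure and the iterates, and it changes the sign of $q_{(k,i)}$. So $\mathbb Eq_a$ has Haar mean zero. By (21), $\vartheta\le\eta_0$ w.o.p. Parts 2 and 3 of Theorem 6 now prove part 2. ∎

#### 2.4.3. Proof of Proposition 5

Take $A=I_n$, $\delta=0$, $x_0=0$, all $c_{t,k}=-1$, and $t=T=\lceil1/\zeta\rceil$. Then $x_{t,i}=b_i$ if sample $i$ has been drawn, and $x_{t,i}=0$ otherwise. The second event has probability $u=(1-\zeta)^t\in[1/8,1/e]$.

In parts 1–3, take $b=n^{-1/2}\mathbf 1$. Assumption 2 holds with $\alpha_0=0$, and $\eta=n^{-1/2}$.

1. We have $\mathcal L(x_t)=Z/(2n)$, where $Z$ counts the samples never drawn. Section 2.4.1 gives $\vartheta\lesssim n^{-1/2}$. By Bernoulli's inequality and the binomial theorem,
$$\begin{aligned}\operatorname{Var}Z&=nu(1-u)+n(n-1)u^2\Big[\Big(1-\frac{\zeta}{(1-\zeta)(n-1)}\Big)^t-1\Big]\\&\ge nu^2\Big[(1-\zeta)^{-t}-1-\frac{t\zeta}{1-\zeta}\Big]\ge nu^2\binom t2\zeta^2\gtrsim n .\end{aligned}$$
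The centered loss lies on a translate of $\frac1{2n}\mathbb Z$. The distance to that lattice is a 1-Lipschitz function, and its mean under $N(0,\sigma^2)$ is $\gtrsim1/n$.

2. Let $\mathcal R(x)=\frac1n\sum_i\cos(2\pi\sqrt n\,x_i)$. Its gradient and Hessian are bounded, and $\mathcal R(x_t)=1$ surely. Equation (1) gives $m_{k,i}=(1-\zeta)^{k-1}/n$, so $\sqrt n\,\hat x_{t,i}$ has variance $u(1-u)$. Hence $\mathbb E\mathcal R(\hat x_t)\le e^{-2\pi^2u(1-u)}$.

3. Take $\mathcal R(x)=\langle e_1,x\rangle$.

4. Take $b=n^{-1/4}e_1$. Assumption 2 holds with $\alpha_0=1/4$, and $2\sqrt n\,\mathcal L(x_t)$ is Bernoulli with parameter $u$. ∎
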